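\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\ovx}{\overline{x}}
\newcommand{\ovy}{\overline{y}}
\newcommand{\eps}{\epsilon}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}

\begin{document}
\title{Worst-case delay thresholds for the global stability of the
max-min fair Rate Control Protocol (RCP)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The small buffer fluid model of the max-min fair Rate Control Protocol
(RCP) is known to converge on every network when there are no propagation
delays. We determine how small the delays must be for this to remain true.
Let $\eta$ be the largest product of a link gain and a nearby round trip
time, and let each link carry at most $N$ flows. Mean queue lengths are
taken to be bounded functions of the load, with bounded slope. Over networks
of arbitrary topology in which every link carries a single-link flow, the
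worst-case threshold on $\eta$ for global convergence is
$(1+o(1))\ln\ln N/\ln N$. The same threshold holds over all networks if
advertised rates are capped at link capacity. With neither assumption, and
with capacities within a fixed factor $\chi\ge16$ of each other, the
threshold is of order $\ln N/N$. Our sufficient condition is explicit, and
allows heterogeneous delays and several bottlenecks per route. The matching
examples have equal round trip times, no queue feedback and one bottleneck
per route.
\end{abstract}

\noindent{\bf keywords} rcp, max-min fairness, propagation delays, global
stability, windup.

\section{Introduction}

In the Rate Control Protocol (RCP) \cite{rcp}, each link advertises a single
rate, which it adjusts according to its spare capacity and its queue. Each
user sends at the smallest rate advertised along its route. The links keep no
per-flow state, and the intended outcome is the max-min fair allocation.

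Voice and Raina \cite{vr} studied a fluid model of RCP with small buffers,
over networks of arbitrary topology. Without propagation delays, they proved
that the flow rates converge from any initial condition. With delays, they
gave a condition for local stability, assuming one bottleneck per route. They
proposed the delay-free system as a model for the regime in which the gains
are much smaller than the reciprocals of the round trip times. They also
observed that the advertised rate of a link with spare capacity increases
indefinitely, and that in a local analysis such a link may be discarded. We
refer to this increase as \emph{windup}.

These two remarks suggest a question. How much smaller must the gains be for
the delay-free convergence theorem to survive, and how does the answer depend
on the links that wind up?

The global results that we know for protocols of this kind omit either the
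delays or the network. Lestas et al.\ \cite{lestas} treat two max-min
controllers on arbitrary topologies, with zero delays. Voice, Abuthahir and
Raina \cite{var} treat RCP with heterogeneous delays on a single bottleneck.
Without queue feedback, they show that a gain parameter $\alpha<1/2$ suffices,
whatever the number of flows. Other analyses with delays concern a single link
\cite{bala}, or a different controller with a fixed assignment of bottlenecks
\cite{zkl}. The algorithm of Charny, Clark and Jain \cite{charny} converges
with delays on any network, but keeps per-flow state. In the other direction,
Jain and Loguinov \cite{piqi} report that RCP can be unstable in certain
topologies, and Andrews and Slivkins \cite{as} construct oscillating networks
for a TCP-like control of queues. We know of no earlier threshold for the
global stability of max-min fair RCP over networks with delays.

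Our contribution is as follows. Let $\eta$ be the product of gain and delay
defined in Section~2.1; with equal round trip times, equal gains and no queue
feedback, it is the usual RCP parameter $\alpha$. Let each link carry at most
$N$ flows, and assume that the mean queue lengths and their slopes are
bounded. First, we give an explicit condition for global convergence on an
arbitrary network. Then we construct rings on which the rates oscillate for
ever, although the local stability condition of \cite{vr} holds with a wide
margin. When every link carries a flow that uses no other link, or when
advertised rates are capped at capacity, the two results meet asymptotically
at
$$\eta\sim\frac{\ln\ln N}{\ln N}.$$
When windup is unrestricted, and capacities lie within a fixed factor
$\chi\ge16$ of each other, they meet up to a constant factor at $\ln N/N$.

The difference between the thresholds has a simple explanation. A link that
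advertises its whole capacity to $N$ flows is exposed to an $N$-fold overload.
However, those flows can only be released as fast as other RCP links raise
their rates, and meanwhile the link is reacting. With equal gains, this limits
the overload to a factor of about $\ln N$. A link that has wound up without
limit has no such protection.

The paper is organised as follows. In Section~2 we describe the model and
prove the sufficient condition. In Section~3 we construct the oscillating
networks and deduce the thresholds. Section~4 contains a summary and some
questions that remain open.

\section{Global stability with propagation delays}

After describing the model, we study one link inside an arbitrary network. We
bound the speed at which its advertised rate can fall, and deduce that in the
long run this rate is at least a fair share. A recursive argument then gives
convergence of the whole network.

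\subsection{Model description}

We use the model of \cite{vr}. There are finite sets $J$ of links and $S$ of
routes. Each route is a non-empty set of links and carries one flow. Link $l$
has capacity $C_l$ and lies on $N_l\ge1$ routes. For $l\in r$, the forward and
return delays $\tau_{rl},\tau_{lr}\ge0$ add up to the round trip time
$\tau_r>0$. The flow rates $x_r$, loads $y_l$ and advertised rates $R_l$
satisfy
\begin{equation}\label{eq:xy}
x_r(t)=\min_{l\in r}R_l(t-\tau_{lr}),\qquad
y_l(t)=\sum_{r:l\in r}x_r(t-\tau_{rl}),
\end{equation}
\begin{equation}\label{eq:R}
\dot R_l(t)=-R_l(t)\,g_l\big(y_l(t)\big),\qquad
g_l(y)=\frac{\alpha_l}{d_lC_l}(y-C_l)+\frac{\beta_l\,p_l(y)}{d_l^2C_l}.
\end{equation}
Here $\alpha_l>0$, $\beta_l\ge0$, and $d_l$ is the average of $\tau_r$ over
the routes through $l$. Initial data are positive and continuous, so solutions
are positive and exist for all $t\ge0$.

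\medskip
\noindent{\bf Queues and gains.} The mean queue length $p_l$ is continuously
differentiable and non-decreasing, with $p_l(0)=0$. We assume throughout that
$p_l$ and $p_l'$ are bounded, as is natural for a finite buffer. Put
$$
a_l=\frac{\alpha_l}{d_l},\qquad
\kappa_l=a_l+\frac{\beta_l}{d_l^2}
\max\Big\{\sup p_l',\ \frac{\sup p_l}{C_l}\Big\}.
$$
Then, for $y\ge0$,
\begin{equation}\label{eq:g}
\frac{a_l}{C_l}\le g_l'(y)\le\frac{\kappa_l}{C_l},\qquad
\Big|g_l(y)-\frac{a_ly}{C_l}\Big|\le\kappa_l .
\end{equation}
Let $\tau_l$ be the largest round trip time of a route through $l$, and define
$$
\eta_l=\tau_l\max\{\kappa_j:\ j\text{ lies on a route through }l\}.
$$
The \emph{gain-delay product} of the network is $\max_l\eta_l$.

We say that a positive function \emph{rises at speed} at most $c$ if its
logarithmic derivative is at most $c$ almost everywhere, and similarly for
falling. Such bounds are preserved by sums and minima. By (\ref{eq:g}), $R_l$
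rises at speed at most $\kappa_l$.

\medskip
\noindent{\bf The equilibrium rates.} Let $\ovy_l\in(0,C_l]$ be the zero of
$g_l$, and let $\ovx$ be the max-min fair allocation for the capacities
$\ovy_l$. It is found by water-filling. At first all routes are \emph{active}.
At each step, for every link with $n_l\ge1$ active routes, put
\begin{equation}\label{eq:fill}
\rho_l=(\ovy_l-c_l)/n_l,
\end{equation}
where $c_l$ is the total rate assigned to its inactive routes. Every active
route through a link that attains $\rho=\min_l\rho_l$ is assigned the rate
$\rho$, and becomes inactive. The value of $\rho$ is positive, and does not
decrease from step to step. As in \cite{vr}, a network is called
\emph{globally stable} if $x(t)\to\ovx$ for all initial data. The advertised
rates need not converge.

\medskip
\noindent{\bf Local traffic.} Borrowing a term from \cite{kklw}, we say that
link $l$ has \emph{local traffic} if some route consists of $l$ alone. Define
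$$
\Omega_l=\begin{cases}
1+\ln N_l&\text{if $l$ has local traffic},\\[2pt]
\displaystyle\frac1{C_l}\sum_{r:l\in r}\max_{j\in r}C_j&\text{otherwise}.
\end{cases}
$$

\subsection{A single link within a network}

We begin with the speed at which an advertised rate can fall. No restriction
on the gains is needed here.

\begin{proposition}\label{p:speed}
For every solution of (\ref{eq:xy}--\ref{eq:R}) and every link $l$,
$$\limsup_{t\to\infty}\ \tau_l\,g_l\big(y_l(t)\big)\le
\eta_l+\eta_le^{\eta_l}\Omega_l .$$
\end{proposition}

\begin{proof}
Choose the unit of time so that $\tau_l=1$, and write $\eta=\eta_l$ and
$w=a_ly_l/C_l$. By (\ref{eq:g}), it suffices to show that
$\limsup w\le\eta e^\eta\Omega_l$. For large $t$, the rates of the routes
through $l$ rise at speed at most $\eta$, and hence so does $w$.

The first step adapts Wright's bound for the delayed logistic equation
\cite{wright}. Let $l\in r$, let $C^*=\max_{j\in r}C_j$ and fix $\eps>0$. If
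$t$ is large and $x_r(t)\ge e^{\eta+\eps}C^*$, then for every $j\in r$,
$$y_j(t-\tau_{jr})\ge x_r(t-\tau_r)\ge e^\eps C_j .$$
Every term of the minimum defining $x_r(t)$ is then falling, at a speed
bounded away from zero. Therefore
\begin{equation}\label{eq:wright}
\limsup_{t\to\infty}x_r(t)\le e^\eta\max_{j\in r}C_j .
\end{equation}
As $a_l\le\eta$, summing over $r$ proves the result when $l$ has no local
traffic.

Now let $l$ have local traffic. Applying (\ref{eq:wright}) to the route
$\{l\}$ gives $R_l\le e^{\eta+\eps}C_l$ at all large times. In particular $w$
is bounded. Take a large $t$, put $k=w(t)/(\eta e^\eta)$, and suppose that
$k>1$. Let $T=1+\eta^{-1}\ln k$, which is bounded independently of $t$. For
$0\le u\le T$,
\begin{equation}\label{eq:past}
g_l\big(y_l(t-u)\big)\ge w(t-u)-\eta\ge\eta\big(ke^{-\eta(u-1)}-1\big)\ge0 .
\end{equation}
Some route $r$ through $l$ satisfies
$$R_l(t-\tau_r)\ge x_r(t-\tau_{rl})\ge y_l(t)/N_l\ge ke^\eta C_l/N_l .$$
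Integrating (\ref{eq:past}) over $[\tau_r,T]\supseteq[1,T]$ gives
$$
k-1-\ln k\le\ln\frac{R_l(t-T)}{R_l(t-\tau_r)}\le\eps+\ln N_l-\ln k .
$$
Thus $k\le1+\ln N_l+\eps$. This also holds when $k\le1$, and $\eps$ was
arbitrary.
\end{proof}

The next result is a non-linear form of the exponential comparison used in the
non-oscillation theory of delay equations \cite{gl}. It says that a rate which
has approached a level $\mu$ no faster than a certain exponential will
continue to do so.

\begin{proposition}\label{p:step}
Let $0<\eta<1$, $\lambda=\ln(1/\eta)$ and $\mu,\gamma>0$. Let $R$ be Lipschitz
on $[t-1,t]$, with $R\ge\mu$ and $\dot R\ge-\lambda(R-\mu)$ almost everywhere.
If a number $v$ satisfies
$$
v\le\lambda-1\qquad\text{and}\qquad
v\le\frac\eta\mu\Big(\max_{[t-1,t]}R-\mu\Big)-\gamma,
$$
then $R(t)(1-v/\lambda)\ge\mu(1+\gamma/\lambda)$.
\end{proposition}

\begin{proof}
Put $\Delta=R(t)-\mu\ge0$. The function $e^{\lambda u}(R(u)-\mu)$ is
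non-decreasing, so $\max R-\mu\le\Delta/\eta$. Hence
$\mu v\le\Delta-\mu\gamma$. Adding $\Delta v\le(\lambda-1)\Delta$ gives
$R(t)v\le\lambda\Delta-\mu\gamma$, which is the claim.
\end{proof}

Our stability condition for link $l$ is
\begin{equation}\label{eq:cond}
1+\eta_l+\eta_le^{\eta_l}\Omega_l<\ln(1/\eta_l).
\end{equation}

\begin{proposition}\label{p:share}
Let link $l$ satisfy (\ref{eq:cond}). Set aside $n\ge1$ of the routes through
$l$, and suppose that the rates of the others converge, to limits with sum
$c<\ovy_l$. Then
$$\liminf_{t\to\infty}R_l(t)\ge(\ovy_l-c)/n .$$
\end{proposition}

\begin{proof}
Take $\tau_l=1$ and drop the subscript $l$. Put $\lambda=\ln(1/\eta)$,
$\rho=(\ovy-c)/n$ and
$$
v(t)=g\big(y(t)\big),\qquad P(t)=R(t)\Big(1-\frac{v(t)}\lambda\Big),\qquad
R^*(t)=\max_{[t-1,t]}R .
$$
By Proposition~\ref{p:speed}, $v\le\lambda-1$ at all large times. So if $t$ is
large and $R(t)\le e^{-\lambda}\ovy/N$, then $y(t)\le NR^*(t)\le\ovy/e$ and
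$R$ is increasing. It follows that $\liminf R>0$. Since $P\ge R/\lambda$ at
large times, $\mu_0=\liminf P$ is positive. Moreover $\dot R=\lambda(P-R)$, so
$\liminf R\ge\mu_0$. It remains to show that $\mu_0\ge\rho$.

Suppose not, and take $0<\mu<\mu_0<\rho'<\rho$. At all large times $R\ge\mu$
and $P\ge\mu$, so that $\dot R\ge-\lambda(R-\mu)$. The convergent routes
eventually contribute at most $\ovy-n\rho'$ to the load, and so
$$y(t)\le\big[\ovy-n(\rho'-\mu)\big]+n\big(R^*(t)-\mu\big).$$
Put $\gamma=an(\rho'-\mu_0)/C>0$. The slope bounds in (\ref{eq:g}), with
$n\mu\le C$, give
$$
v(t)\le-\gamma+\frac{\eta n}C\big(R^*(t)-\mu\big)
\le-\gamma+\frac\eta\mu\big(R^*(t)-\mu\big).
$$
By Proposition~\ref{p:step}, $P(t)\ge\mu(1+\gamma/\lambda)$ for all large $t$.
Letting $\mu$ increase to $\mu_0$ gives $\mu_0\ge\mu_0(1+\gamma/\lambda)$, a
contradiction.
\end{proof}

\subsection{Networks of arbitrary topology}

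We now proceed through the levels of the max-min fair allocation, as is done
in \cite{charny} and in the delay-free proof of \cite{vr}.

\begin{theorem}\label{t:stable}
If every link satisfies (\ref{eq:cond}), then the system
(\ref{eq:xy}--\ref{eq:R}) is globally stable.
\end{theorem}

\begin{proof}
Consider a step of the water-filling procedure, and assume inductively that
$x_r(t)\to\ovx_r$ for every inactive route. Let $J^*$ be the set of links that
attain $\rho=\min_l\rho_l$ in (\ref{eq:fill}). We must show that
$x_r(t)\to\rho$ for each active route $r$ that meets $J^*$.

By Proposition~\ref{p:share}, $\liminf R_l\ge\rho_l\ge\rho$ for every link
with an active route. Hence the rate of every active route has lower limit at
least $\rho$. For $l\in J^*$ this gives $\liminf y_l\ge\ovy_l$, and so
\begin{equation}\label{eq:slow}
\limsup_{t\to\infty}\dot R_l(t)/R_l(t)\le0 .
\end{equation}

Fix an active route $r$ that meets $J^*$, and let
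$$Q(t)=\min_{l\in r\cap J^*}R_l(t-\tau_{lr})\ge x_r(t).$$
Take $\eps>0$ so small that $\rho_j>\rho+\eps$ for all $j\in r\setminus J^*$.
Suppose that $t$ is large and $Q(t)\ge\rho+2\eps$. By (\ref{eq:slow}),
$Q(t-\tau_r)\ge\rho+\eps$. The links of $r\setminus J^*$ also advertise more
than $\rho+\eps$ at large times, so $x_r(t-\tau_r)\ge\rho+\eps$. Combining
this with the limits and lower limits of the other routes, we obtain
$$y_l(t-\tau_{lr})\ge\ovy_l+\eps/2\qquad\text{for all }l\in r\cap J^*.$$
Thus $Q$ is falling at time $t$, at a speed bounded away from zero. It follows
that $\limsup x_r\le\limsup Q\le\rho+2\eps$. Letting $\eps\to0$ completes the
induction.
\end{proof}

Note that the theorem places no restriction on the number of links, the
lengths of the routes or the number of bottlenecks along a route. For example,
take equal round trip times, $\alpha_l=\alpha$, $\beta_l=0$, and local traffic
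on every link. Then $\alpha\le1/10$ suffices for up to $10^4$ flows per link,
and $\alpha\le1/20$ suffices for up to $10^{15}$.

In the next section we show that this slow dependence on the number of flows
is real.

\section{Loss of global stability}

We construct a ring of identical stages, around which a pulse travels for
ever. Each stage has a lightly loaded \emph{hub}, which winds up while most of
its potential traffic is held back by \emph{gates}. When the gates open, the
hub is overloaded, and the delay carries its advertised rate far below a fair
share. This throttles a group of routes that pass through all the gates of the
next stage, and so those gates open in turn.

\subsection{RCP: a ring model}

There are two versions of the ring. In version~A, which has local traffic on
every link, we fix any $\eps\in(0,1]$. In version~B we fix $\eps=16$.
Throughout Sections~3.1 and~3.2, $\eta$ is sufficiently small, and asymptotic
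notation refers to $\eta\to0$ with $\eps$ fixed. Define the constants
$$
q=\lceil16/\eps\rceil,\qquad \zeta=\frac\eps{2+3\eps}<\frac13,\qquad
D=\frac{49(1+\eps)}\zeta,
$$
and put
$$
\lambda=\ln\frac1\eta,\quad a=\frac\eta q,\quad
K=\frac{16(1+\eps)\lambda}a,\quad
n=\Big\lceil\frac{3K}\zeta\Big\rceil,\quad \delta=\frac1{n+3},
$$
$$
M=e^{(1+2\eps)\lambda/\eta},\qquad
m=\Big\lceil\frac{\lambda^{1/4}}\eta\Big\rceil+1,\qquad
L=\frac{\lambda^{5/4}}{\eta^2}.
$$
Then $1/\delta$ is of order $\lambda/\eta$, and
\begin{equation}\label{eq:sizes}
\ln K=(1+o(1))\lambda,\qquad \delta K\le\zeta/3,\qquad a/\delta\le D\lambda .
\end{equation}
Let $b=\lceil M\rceil$ in version~A, and $b=1$ in version~B.

\medskip
\noindent{\bf The network.} Every link has $\alpha_l=\eta$ and $\beta_l=0$,
and all forward and return delays equal $1/2$. The gain-delay product is
therefore $\eta$. There are $m$ stages, indexed modulo $m$. Stage $i$ has a
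hub of capacity $16nbq$, a \emph{limiter} of capacity $2nb$, and $n$ gates,
each of capacity $(n+3)b$. Its routes are:
\begin{itemize}
\item $nb$ \emph{signal} routes, each through hub $i-1$, limiter $i$ and all
the gates of stage $i$;
\item for each gate, $b$ \emph{payload} routes through that gate and hub $i$;
\item $b$ single-link routes on each gate, and $nb$ on the limiter.
\end{itemize}
This completes version~B, in which $q=1$. In version~A we put one single-link
route on each hub, and fill part of the hub's capacity with slow traffic. Let
$h=\lceil\eta^{-D}\rceil$. Add $16nb(q-1)h$ \emph{filler} routes through hub
$i$ and a further link. That link also has one single-link route, and its
capacity is $1/h$ times its number of routes.

\medskip
\noindent{\bf The equations.} Give all the gates of a stage the same initial
data, so that they advertise the same rate for all time. Write $H_i$, $F_i$
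and $G_i$ for the advertised rates of the hub, limiter and gates of stage $i$.
The payload and signal rates are, up to a time shift,
$$U_i=\min\{H_i,G_i\},\qquad V_i=\min\{H_{i-1},F_i,G_i\}.$$
In version~A, start each further link at its equilibrium rate $1/h$. It stays
there, and so do the filler routes, provided that $H_i\ge\eta^D$. We verify
this below. With $\sigma=1/(16nb)$ in version~A and $\sigma=0$ in version~B,
the system (\ref{eq:xy}--\ref{eq:R}) becomes
\begin{align}
\dot H_i(t)&=aH_i(t)\big(1-X_i(t-1)\big),&
X_i&=\tfrac1{16}(U_i+V_{i+1})+\sigma H_i,\label{eq:H}\\
\dot G_i(t)&=\eta G_i(t)\big(1-Y_i(t-1)\big),&
Y_i&=(1-3\delta)V_i+\delta U_i+\delta G_i,\label{eq:G}\\
\dot F_i(t)&=\eta F_i(t)\big(1-Z_i(t-1)\big),&
Z_i&=\tfrac12(V_i+F_i).\label{eq:F}
\end{align}
We study the solution of (\ref{eq:H}--\ref{eq:F}) which, for $t\le0$, is given
by
\begin{equation}\label{eq:init}
F_i=G_i=1\ \text{ for all }i,\qquad H_0=\eta^{\eps/2},\qquad
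H_i=M\ \text{ for }i\ne0 .
\end{equation}
Each $H_i$ rises at speed at most $a$, and each $F_i$ and $G_i$ at speed at
most $\eta$. We shall also use the inequalities
$$X_i\le H_i/7,\qquad Y_i\le G_i,\qquad Z_i\le F_i .$$

\begin{proposition}\label{p:bounds}
At all times,
$$
1\le F_i\le3,\qquad 1\le G_i\le e^\eta/\delta,\qquad
H_i\ge\eta^D,\qquad \sigma H_i\le e^\eta,
$$
and $G_i$ falls at speed at most $5\eta$.
\end{proposition}

\begin{proof}
If $F_i(t)>2e^\eta$, then $F_i(t-1)>2$ and $F_i$ is decreasing. So
$V_i\le F_i\le2e^\eta\le3$. The upper bounds on $G_i$ and $\sigma H_i$ follow
in the same way. Hence $Y_i,Z_i\le6$, so $G_i$ and $F_i$ fall at speed at most
$5\eta$. Also $X_i\le1/\delta$, so $H_i$ falls at speed at most $D\lambda$, by
(\ref{eq:sizes}). If $\dot H_i(t)<0$ then $H_i(t-1)>7$, and so
$H_i(t)>7\eta^D$. Since $H_i(0)\ge\eta^D$, the lower bound on $H_i$ follows.

Finally, let $R$ be $F_i$ or $G_i$. For $t\ge0$ put $v=-\dot R/R$ and
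$P=R(1-v/\lambda)$. Then $v\le5\eta\le\lambda-1$ and
$v(t)\le\eta(R(t-1)-1)$. In particular $P(0)\ge1$. Fix $\mu\in(0,1)$, and
suppose that $P$ first equals $\mu$ at time $t$. On $[-1,t]$ we have
$\dot R\ge-\lambda(R-\mu)$, and hence $R\ge\mu$. Proposition~\ref{p:step},
with $\gamma=\eta(1-\mu)$, gives $P(t)>\mu$, a contradiction. So $P>\mu$, and
hence $R\ge\mu$, for all time. Now let $\mu\to1$.
\end{proof}

The next result describes when gates close and when hubs wind up.

\begin{proposition}\label{p:rules}
Let $t\ge0$.
\begin{enumerate}
\item[(i)] If $H_{i-1}(t-1)\ge1$ and $G_i(t)\ge4$, then
$\frac d{dt}\big(1/G_i(t)\big)\ge\eta\delta/5$.
\item[(ii)] Suppose that $U_i\le17$ on $[t-2,t-1]$. If $H_i(t)\le1$, or if
$H_i(t)\le M$ and $G_i(t-1)\le4$, then $\dot H_i(t)\ge aH_i(t)/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (i), $V_i(t-1)\ge1$ by Proposition~\ref{p:bounds}. Hence
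$$
\dot G_i(t)/G_i(t)\le\eta\delta\big(3-e^{-\eta}G_i(t)\big)
\le-\eta\delta G_i(t)/5 .
$$
In (ii), $X_i\le20/16+e^\eta\le3$ on $[t-2,t-1]$, so
$H_i(t-1)\le e^{2a}H_i(t)\le2H_i(t)$. In the first case $X_i(t-1)\le2/7$. In
the second, $X_i(t-1)\le7/16+2\sigma M\le1/2$, because $\sigma M\le1/(16n)$.
\end{proof}

\subsection{Propagation of a pulse}

We say that stage $i$ \emph{fires} at time $s$ if $H_i(s)\le\eta^{\eps/2}$,
and that it is \emph{armed} at time $s$ if
$$G_i(s)\le4\qquad\text{and}\qquad M\le H_i(s)\le\exp(\lambda^{3/2}/\eta).$$
We say that $H_i$ has \emph{no relapse} on an interval if, once it is at least
$1$, it remains at least $1$ for the rest of that interval.

We first show that a firing passes to the next stage, if that stage is armed.

\begin{proposition}\label{p:fire}
Suppose that, at time $s\ge0$, stage $i-1$ fires and stage $i$ is armed. Then
stage $i$ fires at a time $s'$ with $\lambda/\eta\le s'-s\le3\lambda/\eta$.
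Moreover, $H_i\ge K$ on $[s,s'-1]$ and $G_i\ge K$ on $[s'-1,s']$.
\end{proposition}

\begin{proof}
Let $\hat s=s+4\lambda/\eta$. On $[s,\hat s]$ we have
\begin{equation}\label{eq:throttle}
V_i\le H_{i-1}\le\eta^{\eps/2-4/q}\le\eta^{\eps/4}.
\end{equation}
If $t\in[s+1,\hat s]$ and $G_i(t)\le K$, then
$Y_i(t-1)\le\eta^{\eps/4}+2e^{5\eta}\delta K\le\zeta$, and so
\begin{equation}\label{eq:open}
\dot G_i(t)\ge(1-\zeta)\eta\,G_i(t).
\end{equation}
Let $t_1$ be the first time after $s$ at which $G_i=K$. Since
$1\le G_i(s)\le4$ and $K\ge4/\eta$, we obtain
$\lambda/\eta\le t_1-s\le2\lambda/\eta$. By (\ref{eq:open}), $G_i\ge K$ on
$[t_1,\hat s]$.

We check that the hub has not used up its windup by then. We have
$X_i-1\le G_i/16+1$ at all times, and $G_i\le4e^{5\eta}$ on $[s-1,s+1]$. By
(\ref{eq:open}), the integral of $G_i$ over $[s+1,t_1]$ is at most
$K/((1-\zeta)\eta)$. Since $(1+\eps)/(1-\zeta)=1+3\eps/2$, every
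$t\in[s,t_1+1]$ satisfies
$$
\ln H_i(t)\ge\ln M-\frac{aK}{16(1-\zeta)\eta}-O(\lambda)
=\frac{\eps\lambda}{2\eta}-O(\lambda)>\ln K .
$$

Let $t_2>t_1+1$ be the first time after $s$ at which $H_i=K$, with
$t_2=\infty$ if there is none. For $t_1+1\le t\le\min\{t_2+1,\hat s\}$ we have
$U_i(t-1)\ge K$, and therefore
\begin{equation}\label{eq:crash}
-\dot H_i(t)/H_i(t)\ge(1+\eps)\lambda-a\ge\lambda .
\end{equation}
As $\ln H_i(t_1+1)\le\lambda^{3/2}/\eta+O(\lambda)$, it follows that
$t_2\le t_1+1+2\lambda^{1/2}/\eta$. Put $s'=t_2+1\le s+3\lambda/\eta$.
Inequality (\ref{eq:crash}) still holds on $[t_2,s']$, so
$$\ln H_i(s')\le\ln K-(1+\eps)\lambda+a\le-\eps\lambda/2,$$
by (\ref{eq:sizes}). Thus stage $i$ fires at $s'$.
\end{proof}

Next we show that a stage which has fired becomes armed again, without sending
a second pulse in the meantime.

\begin{proposition}\label{p:recover}
In the setting of Proposition~\ref{p:fire}, let $L\le T-s\le4L$, and suppose
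that $H_{i-1}$ has no relapse on $[s,T-1]$. Then $H_i$ has no relapse on
$[s',T]$, and stage $i$ is armed at time $T$.
\end{proposition}

\begin{proof}
Let $t_*$ be the first time after $s$ at which $H_{i-1}=1$. By
(\ref{eq:throttle}), $t_*>s'$. On $[s+1,t_*]$ we have $X_{i-1}(t-1)\le1/7$, so
$H_{i-1}$ rises at speed at least $a/2$, from a value of at least $\eta^D$.
Hence $t_*-s=O(\lambda/\eta)$. By hypothesis, $H_{i-1}\ge1$ on $[t_*,T-1]$.

For $t\in[s',t_*+1]$ we have $V_i(t-1)\le1$, and so
$$
\frac d{dt}\frac1{G_i(t)}\le\frac{2\eta\delta\,G_i(t-1)}{G_i(t)}
\le3\eta\delta .
$$
On this interval, therefore, $1/G_i\le1/K+O(\delta\lambda)=o(1)$. In
particular $G_i>17$ there.

We claim that $U_i<17$ on $[s',T]$. This holds at $s'$. Suppose that $U_i$
first reaches $17$ at a time $t\in(s',T]$. Then
$U_i(t-1)\ge17e^{-\eta}>16$, so $\dot H_i(t)<0$. If $G_i(t)=17$, then
$t>t_*+1$, and $\dot G_i(t)<0$ by Proposition~\ref{p:rules}(i). So both $H_i$
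and $G_i$ exceed $17$ just before $t$. This contradiction proves the claim.

Proposition~\ref{p:rules}(ii) now applies throughout $[s'+2,T]$. It shows that
$H_i$ cannot cross $1$ downwards there. As $H_i<1$ on $[s',s'+2]$, there is no
relapse.

By Proposition~\ref{p:rules}(i), $G_i\le4$ from time $t_*+1+2/(\eta\delta)$
until $T$. By part~(ii), $H_i$ reaches $M$ within a further time
$1+2(\ln M+D\lambda)/a$, and then remains at least $M$ until $T$. The total
time elapsed since $s$ is $O(\lambda/\eta^2)=o(L)$. Lastly,
$\ln H_i(T)\le a(T-s')\le4\eta L\le\lambda^{3/2}/\eta$. So stage $i$ is armed
at $T$.
\end{proof}

We can now close the ring.

\begin{theorem}\label{t:ring}
In either version of the ring, for all sufficiently small $\eta$, the solution
with initial data (\ref{eq:init}) satisfies
$$
\limsup_{t\to\infty}U_i(t)\ge K,\qquad
\liminf_{t\to\infty}U_i(t)\le\eta^{\eps/2}
$$
for every $i$. In particular, the network is not globally stable.
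\end{theorem}

\begin{proof}
Put $s_0=0$; stage $0$ fires at this time. We show that, for every $j\ge1$,
stage $j$ is armed at time $s_{j-1}$. Proposition~\ref{p:fire} then defines a
time $s_j$, with $U_j(s_j-1)\ge K$ and $U_j(s_j)\le\eta^{\eps/2}$, which
proves the theorem. Here the stage index is read modulo $m$, but the index of
$s_j$ is not. Any $m-1$ or $m$ consecutive gaps $s_j-s_{j-1}$ have a sum in
$[L,4L]$.

Consider the first circuit. Stage $1$ is armed at $s_0$, and $H_1\ge1$ at all
times up to $s_1-1$. Let $2\le j\le m$, and suppose that $H_{j-1}\ge1$ at all
times up to $s_{j-1}-1$. By Proposition~\ref{p:rules}(i), $G_j\le4$ up to time
$s_{j-1}$. By part~(ii), on $[0,s_{j-1}]$ the function $H_j$ rises at speed at
least $a/2$ whenever it is at most $M$. Also
$$\ln H_j(s_{j-1})\le\ln M+4\eta L\le\lambda^{3/2}/\eta .$$
If $j<m$, it follows that $H_j\ge M$ up to time $s_{j-1}$. So stage $j$ is
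armed at $s_{j-1}$, and $H_j\ge1$ up to time $s_j-1$. If $j=m$, it follows
that $H_0$ reaches $M$ in time $o(L)$, with no relapse, and stays at least $M$
until $s_{m-1}$. We have proved the following statement for $j=m$:
\begin{equation}\label{eq:ind}
\text{stage $j$ is armed at $s_{j-1}$, and $H_j$ has no relapse on
$[s_{j-m},s_{j-1}]$.}
\end{equation}

Suppose that the construction has reached some $j\ge m$ for which
(\ref{eq:ind}) holds. Proposition~\ref{p:fire} gives $s_j$, with $H_j\ge1$ on
$[s_{j-1},s_j-1]$. So $H_{j-m}=H_j$ has no relapse on $[s_{j-m},s_j-1]$. Apply
Proposition~\ref{p:recover} with $i=j-m+1$, $s=s_{j-m}$ and $T=s_j$. Its
conclusion is (\ref{eq:ind}) for $j+1$.
\end{proof}

Note that the equilibrium of the ring gives no sign of this behaviour. The
signal routes have rate $1$, set by the limiters, and the payload routes have
rate $3/2$, set by the gates. Every route has exactly one bottleneck. The local
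stability condition of \cite{vr} asks that, at each bottleneck link $l$,
$$\frac{\alpha_l}{d_lC_l}\sum_r\ovx_r\tau_r<1,$$
where the sum is over the routes bottlenecked at $l$. Here the left hand side
is at most $\eta$.

In version~B, the hubs run at $5/32$ of their capacity in equilibrium, and are
the bottleneck of no route. If they are deleted, then $\ovx$ is unchanged and
every remaining link has local traffic. For small $\eta$,
Theorem~\ref{t:stable} then gives global stability. The oscillation is thus
caused by the very links that a local analysis discards.

\subsection{The delay thresholds}

Define the \emph{threshold} of a class of networks to be the infimum of the
gain-delay products of its members that are not globally stable. The classes
below allow all topologies, delays, gains and queue functions admitted in
Section~2.1, subject only to the restrictions stated.

We also consider the \emph{capped} model, in which $R_l\le C_l$ at all times.
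There $R_l$ is locally Lipschitz, and obeys (\ref{eq:R}) almost everywhere,
except that $\dot R_l=0$ when $R_l=C_l$ and $g_l(y_l)<0$.

\begin{theorem}\label{t:threshold}
Consider networks with at most $N$ routes through each link, and let
$N\to\infty$.
\begin{enumerate}
\item[(a)] The threshold of the networks with local traffic on every link is
$$(1+o(1))\,\frac{\ln\ln N}{\ln N}.$$
\item[(b)] In the capped model, the threshold of all networks, with or without
local traffic, is also $(1+o(1))\ln\ln N/\ln N$.
\item[(c)] Fix $\chi\ge16$. In the uncapped model, the threshold of the
networks with $\max_lC_l\le\chi\min_lC_l$ lies between
$$
(1-o(1))\,\frac{\ln N}{\chi N}\qquad\text{and}\qquad c\,\frac{\ln N}N,
$$
where $c$ is an absolute constant.
\end{enumerate}
The upper bounds are attained by networks with equal round trip times, equal
$\alpha_l$, all $\beta_l=0$ and one bottleneck on each route.
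\end{theorem}

\begin{proof}
Fix $\eps\in(0,1)$. For large $\Omega$, condition (\ref{eq:cond}) holds
whenever $\Omega_l\le\Omega$ and $\eta_l\le(1-\eps)\Omega^{-1}\ln\Omega$.
Theorem~\ref{t:stable}, with $\Omega=1+\ln N$ and $\Omega=\chi N$
respectively, gives the lower bounds in (a) and (c).

In version~A of the ring, the logarithm of the number of routes through any
link is at most $\ln M+O(\lambda)\le(1+3\eps)\lambda/\eta$. Choose
$\eta=(1+3\eps)\ln\ln N/\ln N$. For large $N$ we have $\lambda\le\ln\ln N$, so
no link has more than $N$ routes. Since $\eps$ is arbitrary,
Theorem~\ref{t:ring} gives the upper bound in (a).

In version~B, the capacities are $n+3$, $2n$ and $16n$. No link has more than
$2n\le c\lambda/\eta$ routes, for an absolute constant $c$. Choose
$\eta=c\ln N/N$. For large $N$ we have $\lambda\le\ln N$, so $2n\le N$. This
gives the upper bound in (c).

It remains to treat the capped model. By Proposition~\ref{p:bounds}, no
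advertised rate in version~A ever reaches the capacity of its link. The same
solution therefore gives the upper bound in (b). For the lower bound, we check
that Theorem~\ref{t:stable} holds in the capped model, with
$\Omega_l=1+\ln N_l$ for every link. In Proposition~\ref{p:speed}, local
traffic was used only to bound $R_l$, which the cap now does. That proof, and
the induction in Theorem~\ref{t:stable}, use the dynamics only through
$\dot R_l\le-R_lg_l(y_l)$, which still holds. In Proposition~\ref{p:share},
$R$ still eventually falls at speed at most $\lambda-1$, and obeys
(\ref{eq:R}) when it is small. Put $\tilde P=\min\{P,C\}$ and
$\mu_0=\liminf\tilde P$. Then $\dot R\ge\lambda(\tilde P-R)$ almost
everywhere. If $\mu_0<\rho$, the same argument gives $\liminf P>\mu_0$. As
$\rho\le C$, this is again a contradiction.
\end{proof}

\section{Conclusion}

We have determined how far the delay-free convergence theorem for max-min fair
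RCP extends to networks with delays, when mean queue lengths and their slopes
are bounded. Every network converges under the explicit condition
(\ref{eq:cond}). With local traffic on each link, or with advertised rates
capped at capacity, the worst-case threshold on the gain-delay product is
asymptotic to $\ln\ln N/\ln N$. With unrestricted windup, and capacities
within a fixed factor $\chi\ge16$, it is of order $\ln N/N$. A cap changes
neither the equilibrium flow rates nor the information that a router needs.
Yet it raises the number of flows per link that a small gain $\eta$ is
guaranteed to support from order $\eta^{-1}\ln(1/\eta)$ to
$\exp\big((1+o(1))\eta^{-1}\ln(1/\eta)\big)$.

Several questions remain.

\emph{Short routes and small networks.} Our thresholds are asymptotic
worst-case statements. The rings are very large, their signal routes have of
order $\eta^{-1}\ln(1/\eta)$ links, and we have proved oscillation for one
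explicit initial condition. We do not know whether the thresholds improve when
the length of a route is bounded.

\emph{Widely differing capacities.} Without a cap or local traffic, our lower
bound deteriorates with the capacity ratio $\chi$, while our upper bound does
not. We do not know whether, for every fixed $N$, the threshold stays bounded
away from zero as $\chi\to\infty$.

\emph{Larger buffers.} Proposition~\ref{p:speed} relies on the queue being a
bounded function of the current load. It does not cover a queue modelled as an
integrator, as in \cite{bala}, where a past overload continues to drive the
advertised rate down.

\end{document}
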